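\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}

\title{Competition in the Long Run: The mean field limit of Nash equilibria in a Faustmann market over polynomial horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a harvesting game between $N$ forest owners. The stands are independent ergodic diffusions with unimodal drift, an entrance boundary at zero and an exponential moment. The rounded total volume of wood is published in each of $T$ periods, and strategies may use all past figures. The price is reset a fixed number of times according to the average volume. We prove that, for horizons up to a small power of $N$, every Nash equilibrium follows the best response iteration of the stationary mean field game with an error of order $T^{-1/2}$. Neither observation noise nor uniqueness of the mean field equilibrium is needed. The proof combines backward induction with a dimension-free bound on the cost of removing the noise from one's own stand. For the usual approximate equilibria the result is false: if the drift is concave and the rounding is fine, then on the same horizons, once $T\gg(\log N)^2$, the cooperative threshold is sustained by a profile from which a deviator gains only $O(\log N)$ in total.
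\end{abstract}

\section{Introduction}

Mean field games were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as limits of games with many players. On a fixed horizon this interpretation is well founded. For drift-controlled diffusions, Lacker \cite{La} showed that limits of closed-loop equilibria, even approximate ones, are weak mean field equilibria. For long term average rewards, convergence is known when each player reacts to his own state only \cite{LL,Fe}, and for open-loop equilibria under displacement monotonicity \cite{TZ}; see also \cite{CZ} for turnpike estimates under that condition. Once players can react to the past of the others, it fails. Cardaliaguet and Rainer \cite{CR} obtained the social optimum as a limit of Nash equilibrium payoffs. This raises the question of how long the horizon may be, compared with the number of players, for the stationary mean field game to remain the right description.

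A related line of work concerns large repeated games. There, cooperation is ruled out if noise hides the action of a single player; see \cite{Gr,FLP,PRU} and in particular Sugaya and Wolitzky \cite{SW}, who compare the discount rate with the channel capacity per player. The noise in these models belongs to the monitoring structure. In a mean field game it sits in the players' own states. A player sees it and can compensate for it later, so the amount of noise is itself decided in equilibrium.

We treat this question for the stochastic Faustmann model of Christensen, Neumann and Sohr \cite{CNS}, in the version where the price depends on the standing volume of wood \cite[Section~7]{CNS}. They solve both the mean field game, which may have several equilibria, and the cooperative control problem by threshold strategies. Helmes, Stockbridge and Zhu \cite{HSZ} extend the version where the price depends on the harvesting rate. Both papers start from a continuum of agents. For another impulse control game, \cite{BCG} shows that the mean field solution is an approximate equilibrium of the finite game. We are concerned with the converse direction.

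In our market, $N$ owners act for $T$ periods, which are divided into a fixed number of seasons. The price in each season is determined by the average volume in the preceding one. An owner observes his own stand and, after every period, the total volume, rounded to a precision that may be as fine as $\exp(-N^{1/8})$. The diffusion satisfies essentially the assumptions of \cite{CNS}, together with smoothness and growth conditions and an exponential moment.

We prove that there is $\gamma>0$ such that, for $T\le N^\gamma$, every Nash equilibrium follows the best response iteration of \cite[Section~8.2]{CNS} up to $O(T^{-1/2})$ (Theorem \ref{thm:main}). This iteration converges to a mean field equilibrium determined by the initial price. The theorem also covers profiles in which the gain from deviating is bounded after every public history that is not extremely unlikely. We show that such profiles exist; we do not study the existence of exact equilibria. The exponent $\gamma$ is not optimized, and the proof uses that the horizon is finite.

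On these horizons a single owner need not be hidden by the others. For concave drift, fine rounding and $(\log N)^2\ll T\lesssim\sqrt N$, we construct a profile in which the owners cancel their own noise and thereby expose any significant deviation. It sustains the cooperative threshold in all but a bounded number of seasons, and a deviator gains only $O(\log N)$ over the whole horizon (Theorem \ref{thm:coop}). A proof of convergence must therefore use incentives to show that the noise is still present. Our main tool is Proposition \ref{prop:char}: an owner who gives up an expected profit $R$ can reduce his noise in any direction by at most a factor $e^{C(R+1)}$, however long the horizon is.

Dividing the public information among independent players is an idea from \cite{FLP,SW}. The cooperative profile combines statistical trigger strategies in the spirit of Radner \cite{Ra} with successive error correction, as in feedback coding \cite{SK} and sigma-delta quantization \cite{Gu}.

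The paper is organized as follows. Section \ref{sec:model} sets up the market, and Section \ref{sec:pre} collects preliminary facts. Those on the underlying control problem are proved in Appendix \ref{app}. Section \ref{sec:noise} studies the noise of an almost optimal strategy. Section \ref{sec:limit} contains the limit theorem and Section \ref{sec:coop} the cooperative profile. Section \ref{sec:ex} gives an example.

\section{Model and Standing Assumptions}\label{sec:model}

We first describe the stationary model and the finite market, and then list the assumptions.

\subsection{The Model}

An untouched stand is a diffusion
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t
\]
on $(0,\infty)$, with generator $\A$, scale density $s$, speed measure $M(dx)=2\,dx/(\sigma^2(x)s(x))$ and stationary distribution $\pi$. A stand of size $x\ge y_0$ may be cut back to the fixed level $y_0>0$. This yields the volume $x-y_0$ and costs $K>0$. An admissible strategy is a sequence of such cuts at stopping times tending to infinity. Using the threshold $y>y_0$ means cutting whenever the stand is at least $y$. Put
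\[
\xi(x)=\int_{y_0}^xs(u)M(0,u]\,du,\qquad \zeta(x)=\int_{y_0}^xs(u)\int_0^uv\,M(dv)\,du .
\]
Under the threshold $y$, the mean volume and the average profit at price $p$ are
\[
c(y)=\frac{\zeta(y)}{\xi(y)},\qquad G(y,p)=\frac{p(y-y_0)-K}{\xi(y)} .
\]
The price is a function $\varphi$ of the mean volume. A threshold $y^g$ is a \emph{mean field equilibrium} if it maximizes $G(\cdot,\varphi(c(y^g)))$. A \emph{cooperative threshold} $y^p$ maximizes $H(y)=G(y,\varphi(c(y)))$.

In the finite market, owner $i\in\{1,\dots,N\}$ has the private noise $\omega^i$. It consists of an initial state with law $\pi$, a Brownian motion $W^i$ and a variable for randomization. All these objects are independent, and $(\F_t)$ is the filtration they generate. Period $k$ is the interval $[k-1,k)$. There are $B$ seasons of $L$ periods each, and $T=BL\ge2$. In period $k$, owner $i$ makes $n^i_k$ cuts, sells the volume $Q^i_k$ and holds the average volume
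\[
D^i_k=\int_{k-1}^kX^i_t\,dt .
\]
At time $k$ the figure
\[
Y_k=\Gamma\Big(\sum_{i=1}^ND^i_k\Big),\qquad \Gamma(u)=\min\{N^2,\eta\lfloor u/\eta\rfloor\},
\]
is published, where the precision $\eta\in[\exp(-N^{1/8}),1]$ is arbitrary. Let $Z_0=z_0\ge0$ be given, and let $Z_b$ be the average of $Y_k/N$ over season $b$. The price in each period $k$ of season $b$ is $P_k=\varphi(Z_{b-1})$.

A \emph{history} of length $t\le T$ is a sequence $h=(h_1,\dots,h_t)$ of possible figures. It is \emph{complete} if $t=T$. A strategy of owner $i$ assigns to every complete history $h$ an admissible strategy in the filtration of $\omega^i$, such that the cuts before time $k$ depend on $h$ only through $h_1,\dots,h_{k-1}$. His total payoff is
\[
J^i=\E\sum_{k=1}^T(P_kQ^i_k-Kn^i_k).
\]
We write $\Pro(h)$ for the probability that $Y$ begins with $h$.

We write $D^i_k(h)$, and similarly for other quantities, for the value obtained when owner $i$ is shown the fixed history $h$. For fixed $h$, these quantities are independent across owners. For complete $h$,
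\begin{equation}\label{eq:loop}
\{Y=h\}=\Big\{\Gamma\Big(\sum_iD^i_k(h)\Big)=h_k\text{ for all }k\Big\}.
\end{equation}

\begin{defn}
A history $h$ is \emph{relevant} if $\Pro(h)\ge\exp(-N^{1/3})$. A deviation \emph{after} a history $h$ of length $t$ changes an owner's cuts only from time $t$ on, and only if $h$ has occurred. A profile is \emph{$\delta$-stable} if, for every relevant $h$ including the empty one, no owner can increase his total payoff by more than $\delta\,\Pro(h)$ through a deviation after $h$.
\end{defn}

Every Nash equilibrium is $0$-stable.

\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{assumption}\label{ass:X}
\begin{enumerate}
\item The drift $\mu$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. For some $y_1\ge0$ it is nondecreasing on $[0,y_1]$ and strictly decreasing on $[y_1,\infty)$.
\item The function $\sigma$ is positive and $C^2$ on $(0,\infty)$, and $\sigma(x)/(1+x)$ is bounded.
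\item The diffusion is positively recurrent, $0$ is an entrance boundary, $s(x)\to\infty$ as $x\to\infty$, and $\int e^{ax}\pi(dx)<\infty$ for some $a>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:phi}
The function $\varphi:[0,\infty)\to[p_-,p_+]\subset(0,\infty)$ is $C^1$, and $\varphi'$ is bounded and negative.
\end{assumption}

The entrance condition gives $\xi(0+)>-\infty$. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $\mu,\sigma,y_0,K,\varphi$ and $B$.

\section{Preliminaries}\label{sec:pre}

We omit the index $i$ when only one owner is considered. Let $\bar X$ be the uncontrolled diffusion driven by his noise. It is stationary, and $X\le\bar X$ under every strategy, by pathwise comparison. Since $\mu$ is bounded above, $Q_k\le X_{(k-1)-}+C+\int_{k-1}^k\sigma(X)\,dW$. We call a stand \emph{low} if it is at most $y_0/2$. There is $q>0$ such that, under every strategy,
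\begin{equation}\label{eq:mom}
\E\Big[Q_k^2+\int_{k-1}^kX_u^2\,du\Big]\le C,\qquad \Pro(X_{(k-1)-}\text{ is low})\ge q .
\end{equation}
For $k>t$, both bounds also hold conditionally on $\F_t$ when $X_{t-}$ is low. To see this, compare with the diffusion started at $y_0/2$. By stochastic monotonicity its second moments are at most $\int x^2d\pi/\pi[y_0/2,\infty)$. Its probabilities of being low at integer times are positive and tend to $\pi(0,y_0/2]$.

The quotient $\zeta'(y)/\xi'(y)$ is the mean of $\pi$ conditioned on $(0,y]$, which is strictly increasing. Hence
\[
c'>0,\qquad c<z_\infty:=\int x\,\pi(dx).
\]

\begin{proposition}\label{prop:control}
For $p>0$, the function $G(\cdot,p)$ has a unique critical point $y(p)$. It is the global maximizer, and $y(\cdot)$ is $C^1$ and decreasing. Put $\rho(p)=G(y(p),p)$ and define the \emph{regret} in period $k$ by
\begin{equation}\label{eq:regret}
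r_k=\sum_{\text{cuts }\tau\in[k-1,k)}\big(1\wedge|X_{\tau-}-y(p)|^2\big)+\int_{k-1}^k1_{\{X_u>y(p)\}}\,du .
\end{equation}
Let $t\ge0$ and $\ell\ge1$ be integers, let $p\in[p_-,p_+]$ be $\F_t$-measurable, and put $V=\E[1+\bar X_t+\bar X_{t+\ell}\mid\F_t]$. The following sums run over $t<k\le t+\ell$.
\begin{enumerate}[(i)]
\item Every strategy satisfies
\[
\E\Big[\sum(pQ_k-Kn_k+\kappa r_k)\,\Big|\,\F_t\Big]\le\ell\rho(p)+CV .
\]
The threshold $y(p)$ satisfies $\E[\sum(pQ_k-Kn_k)\mid\F_t]\ge\ell\rho(p)-CV$.
\item Suppose that $\mu$ is concave. Let $y$ be $\F_t$-measurable with values in a fixed compact subset of $(y_0,\infty)$, and put $\lambda(y,p)=\partial_yG(y,p)/c'(y)$. Every strategy satisfies
\[
\E\Big[\sum\big(pQ_k-Kn_k-\lambda(y,p)(D_k-c(y))\big)\,\Big|\,\F_t\Big]\le\ell G(y,p)+CV .
\]
For the threshold $y$, the left side is at least $\ell G(y,p)-CV$.
\end{enumerate}
\end{proposition}

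The proof is given in Appendix \ref{app}. In the market, $r_k$ is always taken with $p=P_k$. The map
\[
\Psi(z)=c\big(y(\varphi(z))\big)
\]
is bounded, increasing and Lipschitz. Its fixed points are the volumes $c(y^g)$ of the mean field equilibria. The best response iteration
\[
z_b=\Psi(z_{b-1}),\qquad b\ge1,
\]
is therefore monotone and converges to one of them.

A stand below $y_0$ cannot be cut. This is the source of noise that no strategy can prevent.

\begin{lemma}\label{lem:minor}
There are $d,\kappa>0$ such that, for every low $x$, some probability measure $\nu_x$ on $\R^2$ satisfies
\[
\E_x\Big[F\Big(X_1,\int_0^1X_t\,dt\Big);\ \max_{[0,1]}X<y_0\Big]\ge\kappa\int\nu_x(dx',da)\int_0^dF(x',a+u)\,du
\]
for all measurable $F\ge0$.
\end{lemma}

\begin{proof}
By comparison with the start $y_0/2$, the path stays below $3y_0/4$ on $[0,1/2]$ with probability at least $\kappa$. Since $0$ is an entrance boundary, $\sup_x\Pro_x(X_{1/2}<\alpha)\to0$ as $\alpha\downarrow0$. It is thus enough to treat a time interval of length $1/2$ and starting points in $[\alpha,3y_0/4]$.

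Let $\psi'=1/\sigma$. Then $\psi(X)$ has unit diffusion coefficient and a $C^1$ drift. By It\^o's formula, its Girsanov density with respect to Brownian motion is bounded below on paths that stay in a fixed compact set. So we may replace $X$ by $\psi^{-1}(\psi(x)+W)$ on such paths.

Write $W_t=W^\circ_t+g\sin(2\pi t)$ on $[0,1/2]$, with $g$ a nondegenerate Gaussian variable independent of the centred Gaussian process $W^\circ$. For small $\varepsilon$, the path stays in a fixed compact subset of $(0,y_0)$ whenever $\|W^\circ\|_\infty\le\varepsilon$ and $|g|\le\varepsilon$. The first event has positive probability. Given such a $W^\circ$, the endpoint does not depend on $g$, while the derivative of the time integral with respect to $g$ lies between two positive constants. The integral therefore has a conditional density bounded below on an interval of fixed length.
\end{proof}

\begin{lemma}\label{lem:mix}
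Let $(\mathcal P_t)$ be the semigroup on $(0,y)$ of the stand under the threshold $y$, and let $g(x)=x-c(y)$. Then $\|\mathcal P_tg\|_\infty\le Ce^{-\kappa_0t}$ for some $\kappa_0>0$, uniformly for $y$ in a compact subset of $(y_0,\infty)$.
\end{lemma}

\begin{proof}
From any state, $y_0$ is reached after a time with mean at most $\xi(y)-\xi(0+)$. For a suitable $t_0$, it is thus reached before $t_0-1$ with probability at least $1/2$. The diffusion started at $y_0$ and killed on leaving a small fixed neighbourhood has a density bounded below near $y_0$ at all times in $[1,t_0]$. Hence $\mathcal P_{t_0}$ satisfies Doeblin's condition. The invariant law has mean $c(y)$.
\end{proof}

Finally, conditioning on a public event has little effect on most owners.

\begin{lemma}\label{lem:entropy}
Let $\Pro(A)\ge e^{-\sqrt N}$, and partition the owners into $m$ groups. For a group $S$, let $\varepsilon_S$ be the total variation distance between the laws of $(\omega^i)_{i\in S}$ under $\Pro(\cdot\mid A)$ and $\Pro$. Then
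\[
\frac1m\sum_S\varepsilon_S\le\Big(\frac{\sqrt N}m\Big)^{1/2},\qquad \frac1N\sum_i\E[\bar X^i_t\mid A]\le C\quad\text{for all }t .
\]
\end{lemma}

\begin{proof}
The relative entropy of $\Pro(\cdot\mid A)$ is $-\log\Pro(A)\le\sqrt N$. Since $\Pro$ is a product measure, this bounds the sum of the relative entropies of the group marginals. Pinsker's inequality gives the first claim. The second follows from
\[
\exp\Big(a\sum_i\E[\bar X^i_t\mid A]\Big)\le\Pro(A)^{-1}\Big(\int e^{ax}\pi(dx)\Big)^N. \qedhere
\]
\end{proof}

\section{The Noise of an Almost Optimal Strategy}\label{sec:noise}

In this section we consider one owner from an integer time $t$ on, in one of two situations:
\begin{enumerate}[(a)]
\item he takes part in the actual market, and $t=0$;
\item he is shown a fixed complete history, we condition on his noise up to time $t$, and $X_{t-}$ is low.
\end{enumerate}
In both cases \eqref{eq:mom} holds for $k>t$. Put $c_k=c(y(P_k))$, which is deterministic in case (b). Let $e_k=1$ if period $k$ opens a season, and $e_k=\E[1\wedge r_k]$ otherwise. For $\theta=(\theta_{t+1},\dots,\theta_T)$ define
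\[
\hat\theta_k=\sum_{j\ge k}e^{-\kappa_0(j-k)}|\theta_j|,\qquad
\Lambda_k=\Big(\sum_{j>k}\theta_j^2\Big)^{1/2},\qquad
\Pi_k=\sum_{j>k}\hat\theta_j\sqrt{e_j}.
\]
Young's inequality gives
\begin{equation}\label{eq:young}
\sum_{j>k}\hat\theta_j^2\le C\Lambda_k^2 .
\end{equation}
We first split a weighted sum of volumes into noise and a part controlled by the regret.

\begin{lemma}\label{lem:dec}
There are martingale differences $\Delta_j$ with $\E\Delta_j^4\le C\hat\theta_j^4$ and $\E\Delta_j^2\ge\kappa\theta_j^2$ such that, for $t\le k\le T$,
\[
\sum_{j>k}\theta_j(D_j-c_j)=I_k+\sum_{j>k}\Delta_j+E_k .
\]
Here $I_k$ is $\F_k$-measurable, $|I_k|\le C\Lambda_k$ and $\E|E_k|\le C\Pi_k$. In particular, the left side has $L^1$-norm at most $C(\Lambda_k+\Pi_k)$.
\end{lemma}

\begin{proof}
Consider a season that ends at time $t'$. Its optimal threshold $y$ is known at its start. Put $\theta(u)=\theta_j$ in period $j$ and, in the notation of Lemma \ref{lem:mix},
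\[
f(u,x)=\int_u^{t'}\theta(v)\,\mathcal P_{v-u}g(x)\,dv,\qquad x<y .
\]

\emph{Regularity.} Let $U=\int_a^b\mathcal P_vg\,dv$ and $\psi=\mathcal P_bg-\mathcal P_ag$. Under the threshold $y$, the process $U(X)-\int\psi(X)\,du$ is a martingale. Stopping at the first cut yields
\[
U(x)=U(y_0)-\int_x^ys(v)\int_0^v\psi\,dM\,dv .
\]
Hence $U(y-)=U(y_0)$, $\A U=\psi$ almost everywhere, and $|U'|\le\|\psi\|_\infty\xi'$. Now $f(u,\cdot)$ is a sum of such functions, one for each period. By Lemma \ref{lem:mix}, for $u$ in period $j$ and $x<y$ we obtain, almost everywhere,
\[
\partial_uf+\A f+\theta_jg=0,\qquad |f|+|\partial_uf|+|\A f|\le C\hat\theta_j,\qquad|\partial_xf|\le C\hat\theta_j\xi',
\]
and $f(u,y):=f(u,y-)=f(u,y_0)$.

For $x>y$ set $f(u,x)=2f(u,y)-f(u,y-\chi(x-y))$. Here $\chi:[0,\infty)\to[0,y-y_0]$ is a fixed smooth function with compact support and $\chi(v)=v$ for small $v$. The extension is $C^1$ in $x$. For $x\ge y_0$, the functions $f,\partial_uf,\partial_xf,\sigma\partial_xf$ and $\A f$ are bounded by $C\hat\theta_j$.

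\emph{Decomposition.} It\^o's formula holds for nondegenerate diffusions and continuous functions whose generalized derivatives $\partial_u,\partial_x,\partial_x^2$ are locally bounded \cite[Section~2.10]{Kr}. Applying it between cuts gives
\begin{equation}\label{eq:ito}
f(j,X_{j-})-f(j-1,X_{(j-1)-})+\theta_j(D_j-c_j)=\Delta_j+O_j,
\end{equation}
where $\Delta_j=\int_{j-1}^j\sigma\,\partial_xf\,dW$. The term $O_j$ collects the drift above $y$ and the jumps at the cuts. Since $f(u,y)=f(u,y_0)$,
\begin{align*}
|O_j|&\le C\hat\theta_j\Big(\int_{j-1}^j(1+X_u)1_{\{X_u>y\}}du+\sum_{\text{cuts }\tau}\big(1\wedge|X_{\tau-}-y|\big)\Big)\\
&\le C\hat\theta_j\sqrt{r_j}\,\Big(\int_{j-1}^j(1+X_u)^2du+n_j\Big)^{1/2}.
\end{align*}

\emph{Moments of $\Delta_j$.} Take a $C^2$ function that equals $\xi$ on $(0,y_0/2]$ and is constant on $[y_0,\infty)$. It is bounded, has a bounded image under $\A$, and is not affected by cuts. Its martingale part over one period is therefore bounded. It follows that $\int_{j-1}^j(\sigma\xi')^2(X_u)1_{\{X_u\le y_0/2\}}du$ has a bounded second moment, and so $\E\Delta_j^4\le C\hat\theta_j^4$.

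If the stand stays below $y_0$ in period $j$, then $O_j=0$. By \eqref{eq:ito}, $\Delta_j$ then equals $\theta_jD_j$ plus a function of the past and of $X_{j-}$. Lemma \ref{lem:minor} and \eqref{eq:mom} give
\[
\E\Delta_j^2\ge\kappa\inf_a\int_0^d(a+\theta_ju)^2du\ge\kappa\theta_j^2 .
\]

\emph{The term $O_j$.} Every cut either yields at least $(y-y_0)/2$ or adds at least $\kappa$ to $r_j$. Thus $n_j\le C(1+Q_j)$ on $\{r_j\le1\}$. The Cauchy--Schwarz inequality and \eqref{eq:mom} give $\E[|O_j|;r_j\le1]\le C\hat\theta_j\sqrt{e_j}$. By \eqref{eq:ito} we also have $\E O_j^2\le C\hat\theta_j^2$, and $\Pro(r_j>1)\le e_j$. So the same bound holds on $\{r_j>1\}$.

Now sum \eqref{eq:ito} over $j>k$, using $f(t',\cdot)=0$ in every season. The initial term is $I_k=f(k,X_{k-})$, with the function $f$ of period $k+1$. A later season that opens with period $j$ contributes an initial term of size at most $C\hat\theta_j=C\hat\theta_j\sqrt{e_j}$. We put these terms and the $O_j$ into $E_k$.
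\end{proof}

The next result is the heart of the paper. Its constant does not depend on $T$.

\begin{proposition}\label{prop:char}
In situation (b), suppose that $\sum_{k>t}\E[1\wedge r_k]\le R$. Then $D=(D_{t+1},\dots,D_T)$ satisfies
\[
1-\big|\E e^{\mathrm i\theta\cdot D}\big|\ge e^{-C(R+1)}\min\{1,|\theta|^2\}\qquad\text{for all }\theta\in\R^{T-t}.
\]
\end{proposition}

\begin{proof}
Let $\theta\ne0$, and put $\Xi=1-|\E e^{\mathrm i\theta\cdot D}|^2$ and $\Phi_k=\Lambda_k+\Pi_k$. The sequence $\Phi$ is nonincreasing, with $\Phi_t\ge|\theta|$ and $\Phi_T=0$. Moreover
\begin{equation}\label{eq:step}
\Phi_{k-1}\le C(|\theta_k|+\Phi_k).
\end{equation}
If $D'$ is a conditionally independent copy of $D$ given some $\F_k$, then Jensen's inequality gives
\begin{equation}\label{eq:cos}
\Xi\ge\E\big[1-\cos\big(\theta\cdot(D-D')\big)\big].
\end{equation}
We use this at two kinds of indices. The constant $\varepsilon\in(0,1)$ is chosen small enough for both arguments.

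Call $k$ \emph{free} if $0<\Phi_k\le\varepsilon$ and $\Pi_k\le\varepsilon\Lambda_k$. Take copies given $\F_k$ and put $\Sigma=\sum_{j>k}(\Delta_j-\Delta_j')$. Lemma \ref{lem:dec}, Burkholder's inequality and \eqref{eq:young} give $\E\Sigma^2\ge\kappa\Lambda_k^2$ and $\E\Sigma^4\le C\Lambda_k^4$. By the Paley--Zygmund and Markov inequalities, $\kappa\Lambda_k\le|\Sigma|\le C\Lambda_k$ with probability at least $\kappa$. On the other hand, $\theta\cdot(D-D')-\Sigma=E_k-E_k'$ has $L^1$-norm at most $C\varepsilon\Lambda_k$. For small $\varepsilon$ it follows that $\kappa\Lambda_k\le|\theta\cdot(D-D')|\le1$ with probability at least $\kappa$. Hence
\begin{equation}\label{eq:free}
\Xi\ge\kappa\Phi_k^2\qquad\text{if $k$ is free.}
\end{equation}

Call $k>t$ \emph{abrupt} if $\Phi_k<\varepsilon(1\wedge|\theta_k|)$. Take copies given $\F_{k-1}$. By \eqref{eq:mom} and Lemma \ref{lem:minor}, the distance of $\theta_k(D_k-D_k')$ from $2\pi\mathbb Z$ is at least $\kappa(1\wedge|\theta_k|)$ with probability at least $\kappa$. By Lemma \ref{lem:dec}, the later periods contribute at most $C\Phi_k$ in $L^1$. For small $\varepsilon$, \eqref{eq:cos} gives $\Xi\ge\kappa(1\wedge|\theta_k|)^2$. With \eqref{eq:step} we obtain
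\begin{equation}\label{eq:abrupt}
\Xi\ge\kappa(1\wedge\Phi_{k-1})^2\qquad\text{if $k$ is abrupt.}
\end{equation}
Now fix $\varepsilon$. Again by \eqref{eq:step},
\begin{equation}\label{eq:slow}
\Phi_k\ge\kappa(1\wedge\Phi_{k-1})\qquad\text{if $k>t$ is not abrupt.}
\end{equation}

It remains to find a free or abrupt index before $\Phi$ becomes too small. Let $k_0$ be the first index with $\Phi_k\le\varepsilon$. As long as $k_m$ is neither free nor abrupt, let $k_{m+1}$ be the first index with $\Phi_k\le\varepsilon\Phi_{k_m}/4$. By \eqref{eq:slow} and induction,
\[
\Phi_{k_m}\ge\kappa^{m+1}(1\wedge|\theta|)
\]
if $k_m$ is not abrupt. If $k_m$ is abrupt, the same bound holds for $\Phi_{k_m-1}$.

If $k_m$ is neither free nor abrupt, then $\Pi_{k_m}>\varepsilon\Lambda_{k_m}$, and so $\Pi_{k_m}\ge\varepsilon\Phi_{k_m}/2$. The Cauchy--Schwarz inequality and \eqref{eq:young} yield
\[
\frac\varepsilon4\Phi_{k_m}\le\Pi_{k_m}-\Pi_{k_{m+1}}\le C\Phi_{k_m}\Big(\sum_{k_m<j\le k_{m+1}}e_j\Big)^{1/2}.
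\]
Each step thus uses at least $\kappa$ of the total $\sum_je_j\le R+B$. The construction stops after at most $C(R+1)$ steps, and \eqref{eq:free} or \eqref{eq:abrupt} gives the claim.
\end{proof}

A moderate number of such owners therefore hides any shift of moderate size.

\begin{lemma}\label{lem:smooth}
There is $\kappa_1>0$ with the following property. Let $N$ be large, $T\le N^{1/40}$ and $n=2\lceil qN^{1/4}/24\rceil$. Consider $n$ independent owners as in Proposition \ref{prop:char}, with $R=\kappa_1\log N$, and let $\Sigma$ be the sum of their vectors $D$. For every $v\in\R^{T-t}$, the total variation distance between the laws of $\Sigma$ and $\Sigma+v$ is at most $CN^{-1/16}(1+|v|_1)$.
\end{lemma}

\begin{proof}
Split the owners into two halves with sums $\Sigma^1$ and $\Sigma^2$.

At the start of period $k$, at least $qn/4$ stands of the first half are low, except with probability $e^{-\kappa n}$. In that case Lemma \ref{lem:minor} shows that the law of $\Sigma^1_k$ given $\F_{k-1}$ has a component with density at most $1/d$ and mass at least $1-e^{-\kappa n}$. Let $\alpha_k\in[0,1]$ be the density of this component with respect to the conditional law, evaluated at $\Sigma^1_k$. In the exceptional case put $\alpha_k=0$. Successive conditioning shows that the measure $\E[\prod_k\alpha_k;\Sigma^1\in\cdot\,]$ is bounded on rectangles by $C^T$ times Lebesgue measure. It therefore has a density $f_1\le C^T$, and its mass is at least $1-2Te^{-\kappa n}$. It suffices to prove the estimate in $L^1$ for the convolution $f$ of $f_1$ with the law of $\Sigma^2$.

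Put $\beta=N^{-1/16}$. Let $\chi$ be a Schwartz function on $\R$ whose Fourier transform equals $1$ on $[-1,1]$. Let $f^{(j)}$ be the convolution of $f$ with $\beta\chi(\beta\,\cdot)$ in the $j$-th coordinate. A shift by $u$ in this coordinate changes $f^{(j)}$ by at most $C\beta|u|$ in $L^1$.

The Fourier transform of $f-f^{(j)}$ vanishes where $|\theta_j|\le\beta$. Choose $\kappa_1$ so that the factor $e^{-C(R+1)}$ in Proposition \ref{prop:char} is at least $\kappa N^{-1/16}$. For $|\theta_j|>\beta$, the characteristic function of $\Sigma^2$ then has modulus at most
\[
\exp(-\kappa nN^{-1/16}\beta^2)\le\exp(-\kappa N^{1/16}).
\]
Plancherel's theorem gives $\|f-f^{(j)}\|_2\le C^T\exp(-\kappa N^{1/16})$. We use the Cauchy--Schwarz inequality on the cube $[-N,N]^{T-t}$ and first moments outside it. This yields
\[
\|f-f^{(j)}\|_1\le(CN)^{T}\exp(-\kappa N^{1/16})+CTn/N\le CTN^{-3/4}.
\]
Shifting one coordinate at a time completes the proof.
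\end{proof}

\section{The Mean Field Limit}\label{sec:limit}

We can now state the main result. Recall that $z_b=\Psi(z_{b-1})$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:X} and \ref{ass:phi} hold, and fix the number $B$ of seasons. There are $\gamma,C>0$ such that the following holds. If $0\le\delta\le L$ and
\[
(1+\delta)\log T\le\gamma\log N,
\]
then every $\delta$-stable profile satisfies
\begin{equation}\label{eq:main1}
\frac1N\sum_{i=1}^N\E\sum_{k=1}^Tr^i_k\le C(1+\delta)
\end{equation}
and
\begin{equation}\label{eq:main2}
\max_{b\le B}\E|Z_b-z_b|+\frac1N\sum_{i=1}^N\Big|\frac{J^i}T-\frac1B\sum_{b=1}^B\rho(\varphi(z_{b-1}))\Big|\le C\sqrt{\frac{1+\delta}L}.
\end{equation}
In particular, this holds with $\delta=0$ for every Nash equilibrium when $T\le N^\gamma$.
\end{thm}

Thus, if $z_0=c(y^g)$, the finite market stays at the mean field equilibrium $y^g$ as $N,L\to\infty$. For general $z_0$, letting $B\to\infty$ afterwards selects the equilibrium with volume $\lim_bz_b$.

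By decreasing $\gamma$ we may assume that $N$ is large and $T\le N^{1/40}$. There are then at most $\exp(N^{1/4})$ complete histories. Define
\[
\bar e_k(h)=\frac1N\sum_i\E[1\wedge r^i_k(h)]\in[0,1].
\]
This is an expectation for fixed $h$, without conditioning on $Y$, and it depends only on $h_1,\dots,h_{k-1}$. We first show that along a history with small regret most owners are hidden.

\begin{proposition}\label{prop:mask}
There is $\kappa_2>0$ such that the following holds for every profile, for large $N$ and $T\le N^{1/40}$. Let $t<T$, and let $h$ be a complete history with
\[
\Pro(h)\ge e^{-\sqrt N},\qquad\sum_{k>t}\bar e_k(h)\le\kappa_2\log N .
\]
Then there are $\varepsilon_1,\dots,\varepsilon_N\ge0$ with average at most $CTN^{-1/16}$ such that, after any change of owner $i$'s cuts from time $t$ on, the new probability of $h$ satisfies $\Pro'(h)\ge(1-\varepsilon_i)\Pro(h)$.
\end{proposition}

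\begin{proof}
Take $\kappa_2=q\kappa_1/4$. Call owner $j$ \emph{diligent} if $\sum_{k>t}\E[1\wedge r^j_k(h)]\le2\kappa_2\log N$. At least half of the owners are diligent. Partition all owners into $\lfloor N^{3/4}\rfloor$ groups, spreading both the diligent and the other owners as evenly as possible. Each group has at most $2N^{1/4}$ members, of whom at least $N^{1/4}/3+1$ are diligent.

Let $i$ belong to the group $S$. Put $\Sigma=\sum_{j\in S}(D^j_k(h))_{k\le T}$, and let $\Sigma'$ be the same sum after the change of $i$'s strategy. The difference $v=\Sigma'-\Sigma$ depends only on $\omega^i$. It vanishes in the first $t$ coordinates, and $\E|v|_1\le CT$.

By \eqref{eq:mom} and Markov's inequality, each diligent owner satisfies the hypotheses of Lemma \ref{lem:smooth} at time $t$ with probability at least $q/2$. These events are independent. Except with probability $\exp(-\kappa N^{1/4})$, we can therefore select $n$ such owners in $S\setminus\{i\}$, in an $\F_t$-measurable way. Condition on $\F_t$ and on the noise of all owners who were not selected. Lemma \ref{lem:smooth} then shows that the laws of $\Sigma$ and $\Sigma'$ are within $CTN^{-1/16}$ in total variation.

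For $u\in\R^T$ put
\[
F(u)=\frac1{\Pro(h)}\,\Pro\Big(\Gamma\Big(u_k+\sum_{j\notin S}D^j_k(h)\Big)=h_k\text{ for all }k\Big).
\]
By \eqref{eq:loop}, $F(\Sigma)$ is the density of the law of $(\omega^j)_{j\in S}$ given $Y=h$, and $\Pro'(h)/\Pro(h)=\E F(\Sigma')$. Let $\varepsilon_S$ be as in Lemma \ref{lem:entropy} for $A=\{Y=h\}$. Then
\[
\frac{\Pro'(h)}{\Pro(h)}\ge\E[1\wedge F(\Sigma')]\ge\E[1\wedge F(\Sigma)]-CTN^{-1/16}=1-\varepsilon_S-CTN^{-1/16}.
\]
By Lemma \ref{lem:entropy}, the average of $\varepsilon_S$ over the owners is at most $CN^{-1/8}$.
\end{proof}

A hidden owner has little reason to accept regret. We alternate between these two implications, going backwards in time.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\G_t=\sigma(Y_1,\dots,Y_t)$, write $\bar e_k=\bar e_k(Y)$, and put
\[
U_t=\E\Big[\sum_{k>t}\bar e_k\,\Big|\,\G_t\Big].
\]
Let $R=C_1(2+\delta)$, where $C_1\ge1$ is fixed in Step 3 and does not depend on $\gamma$. Let $\mathcal N$ be the event that the complete history $Y$ is not relevant, so that $\Pro(\mathcal N)\le\exp(N^{1/4}-N^{1/3})$. Outside $\mathcal N$, all initial segments of $Y$ are relevant. Put
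\[
\mathcal B_t=\mathcal N\cup\{U_u>R\text{ for some }u\ge t\}.
\]
In particular $\mathcal B_T=\mathcal N$.

\emph{Step 1: large regret is unlikely.} Fix $t<T$. Let $\tau_0=t+1$, and let $\tau_{l+1}$ be the first $k$ with $\sum_{\tau_l<j\le k}\bar e_j\ge2R$, or $\infty$ if there is none. On $\{\tau_l<\infty,\ U_{\tau_l}\le R\}$, Markov's inequality gives $\Pro(\tau_{l+1}<\infty\mid\G_{\tau_l})\le1/2$.

Let $m=\lceil\log_2T\rceil$. If $\gamma$ is small, then $1+m(2R+1)\le\kappa_2\log N$. Since $\bar e_k\le1$, a total above this level forces $\tau_m<\infty$. Hence
\begin{equation}\label{eq:tail}
\Pro\Big(\sum_{k>t}\bar e_k>\kappa_2\log N,\ \mathcal B_{t+1}^c\,\Big|\,\G_t\Big)\le2^{-m}\le\frac1T .
\end{equation}

\emph{Step 2: stability bounds the regret.} Let $h$ be a relevant history of length $t$. Let owner $i$ deviate after $h$ by using the threshold $y(P_k)$ in every period $k>t$. Denote the resulting probabilities by $\Pro_i'$, and put
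\[
\vartheta_i=\frac1{\Pro(h)}\sum_{h'}\big(\Pro(h')-\Pro_i'(h')\big)^+,
\]
where $h'$ runs over the complete extensions of $h$. Proposition \ref{prop:mask} and \eqref{eq:tail} give
\begin{equation}\label{eq:tv}
\frac1N\sum_i\vartheta_i\le CTN^{-1/16}+\frac1T+\Pro(\mathcal B_{t+1}\mid h)\le\frac CT+\Pro(\mathcal B_{t+1}\mid h).
\end{equation}

Let $\varrho=\E[\sum_{k>t}\rho(P_k)\mid h]$ under the original profile. Let $V_i$ be the sum of $\E[1+\bar X^i_u\mid h]$ over $u=t$ and the later ends of seasons. By Lemma \ref{lem:entropy}, the average of the $V_i$ is at most $C$.

We apply Proposition \ref{prop:control}(i) season by season. Given $h$, the original payoff of owner $i$ from time $t$ on is at most
\begin{equation}\label{eq:up}
\varrho+CV_i-\kappa\,\E\Big[\sum_{k>t}r^i_k\,\Big|\,h\Big].
\end{equation}
The sum $\sum_{k>t}\rho(P_k)$ is a function of $Y$ with values in $[0,CT]$. So the deviation earns at least
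\begin{equation}\label{eq:low}
\varrho-CV_i-CT\vartheta_i .
\end{equation}
By stability, \eqref{eq:low} exceeds \eqref{eq:up} by at most $\delta$. Averaging over $i$ and using \eqref{eq:tv}, we find
\begin{equation}\label{eq:key}
\frac1N\sum_i\E\Big[\sum_{k>t}r^i_k\,\Big|\,h\Big]\le C(1+\delta)+CT\,\Pro(\mathcal B_{t+1}\mid h).
\end{equation}

\emph{Step 3: the induction.} Apply Lemma \ref{lem:entropy} with groups of size one. On every relevant history of length $k-1$ it gives
\[
\bar e_k\le\frac1N\sum_i\E[1\wedge r^i_k\mid\G_{k-1}]+N^{-1/4}.
\]
The other histories lie in $\mathcal N$, and there $\bar e_k\le1$. Together with \eqref{eq:key}, this shows that on relevant histories of length $t$
\[
U_t\le C_1(1+\delta)+C_1T\,\Pro(\mathcal B_{t+1}\mid\G_t),
\]
where $C_1$ depends on neither $R$ nor $\gamma$. This fixes $C_1$.

On $\mathcal B_t\setminus\mathcal B_{t+1}$ we must therefore have $\Pro(\mathcal B_{t+1}\mid\G_t)>1/T$. Markov's inequality gives $\Pro(\mathcal B_t)\le(1+T)\Pro(\mathcal B_{t+1})$, and so
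\[
\Pro(\mathcal B_1)\le(1+T)^T\exp(N^{1/4}-N^{1/3})\le\frac1T .
\]
Now \eqref{eq:key} for the empty history is \eqref{eq:main1}.

\emph{Step 4: volumes and payoffs.} Apply Lemma \ref{lem:dec} in situation (a), with $\theta$ the indicator of season $b$. In that season $c_k=\Psi(Z_{b-1})$. Using \eqref{eq:young}, we obtain
\[
\E\Big|\sum_{k\text{ in season }b}\big(D^i_k-\Psi(Z_{b-1})\big)\Big|\le C\sqrt L\,\Big(1+\E\sum_kr^i_k\Big)^{1/2}.
\]
The rounding and the cap in $\Gamma$ change $Z_b$ by at most $C/N$ in $L^1$. Averaging over $i$ and using \eqref{eq:main1} gives
\[
\E|Z_b-\Psi(Z_{b-1})|\le C\sqrt{(1+\delta)/L}.
\]
Since $\Psi$ is Lipschitz, the first term of \eqref{eq:main2} is bounded as claimed. By \eqref{eq:tv}--\eqref{eq:low} with $t=0$, the average of $|J^i-\E\sum_k\rho(P_k)|$ is at most $C(1+\delta)$. Since $\rho\circ\varphi$ is Lipschitz, the bound on the second term follows.
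\end{proof}

The class of profiles in the theorem is not empty.

\begin{proposition}
There is a constant $\delta_0$ such that, for large $N$ and $T\le N^{1/40}$, the profile in which every owner uses the threshold $y(P_k)$ in period $k$ is $\delta_0$-stable.
\end{proposition}

\begin{proof}
Regret arises only at the start of a season, so $\sum_k\bar e_k\le B$ for every history. Given a relevant history, its complete extensions of probability less than $e^{-\sqrt N}$ have total conditional probability at most $\exp(N^{1/4}+N^{1/3}-\sqrt N)$. Proposition \ref{prop:mask} applies to all other extensions. By symmetry, its averaged bound and the bound on the average of the $V_i$ hold for each owner. Any deviation thus changes the conditional expectation of $\sum_k\rho(P_k)$ by at most $CT^2N^{-1/16}\le C$. The claim follows from Proposition \ref{prop:control}(i).
\end{proof}

\section{Cooperation in Approximate Equilibria}\label{sec:coop}

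Limit theorems for mean field games are usually stated for approximate equilibria, in which the gain from a deviation is measured at time $0$ only. We now show that Theorem \ref{thm:main} does not extend to them.

A cooperative threshold $y^p$ exists, because $H$ tends to $-\infty$ at $y_0$, is positive for large $y$, and tends to $0$ at infinity. It is never a mean field equilibrium, because
\[
H'(y^g)=\varphi'(c(y^g))\,c'(y^g)\,\frac{y^g-y_0}{\xi(y^g)}<0 .
\]

\begin{thm}\label{thm:coop}
Let Assumptions \ref{ass:X} and \ref{ass:phi} hold, and let $\mu$ be concave. There is $B_0$ such that the following holds for every fixed $B\ge B_0+2$. Suppose that $L/(\log N)^2\to\infty$, $L\le\sqrt N$ and $\eta\le1/L$. Then for large $N$ there is a symmetric profile such that
\begin{enumerate}[(i)]
\item no deviation increases an owner's total payoff by more than $C\log N$;
\item $Z_b\to c(y^p)$ in probability for $1\le b\le B-B_0$, and the expected payoff per period in seasons $2,\dots,B-B_0$ tends to $H(y^p)$.
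\end{enumerate}
\end{thm}

\begin{proof}
\emph{The strategies.} Let $m=\lceil C_2\log N\rceil$ with a large constant $C_2$. Divide each season $b\le B-B_0$ into stages $j$, with lengths $\ell_j$ and weights $\beta_j$. The last $\lceil2\log_2N\rceil$ stages have length $m$ and weights $1/2,1/4,\dots$ in this order. Together they take $o(L)$ periods. The earlier stages have weight $1$. Going backwards, their lengths are $2m,4m,\dots$, and the first stage absorbs the remainder. There are $O(\log N)$ stages, and $\ell_{j+1}\le\ell_j\le6\ell_{j+1}$.

We use deterministic nominal prices $p_b$, starting with $p_1=\varphi(z_0)$. For $b\le B-B_0$ put $\lambda_b=\lambda(y^p,p_b)$. By continuity there are thresholds $u_j$ between $y(p_b)$ and $y^p$ with
\[
\lambda(u_j,p_b)=\beta_j\lambda_b,
\]
and we take $u_j=y^p$ if $\beta_j=1$. They lie in the smallest interval $\mathcal K$ containing $y^p$ and $y([p_-,p_+])$. The \emph{balance} of an owner after stage $j$ is
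\[
a_j=\sum_{l\le j}\beta_l\sum_{k\text{ in stage }l}(D_k-c(u_l)),\qquad a_0=0 .
\]
In stage $j$ he uses the threshold $u_j'$ given by
\[
c(u_j')=c(u_j)-\frac{a_{j-1}}{\beta_j\ell_j}.
\]
The correction is truncated to a small fixed interval $[-\varepsilon,\varepsilon]$, so that $u_j'$ exists and lies in a fixed compact set. In each of the last $B_0$ seasons he uses $y(p_b)$; we regard such a season as one stage with $u_1=y(p_b)$ and $\lambda_b=0$. Let $\bar z_b$ be his expected average volume in season $b$ under these rules, and set $p_{b+1}=\varphi(\bar z_b)$.

At the end of a season $b\le B-B_0$ an \emph{alarm} is raised if
\[
\Big|\sum_j\beta_j\sum_{k\text{ in stage }j}(Y_k-Nc(u_j))\Big|>2 .
\]
After an alarm nobody cuts again. Before an alarm, the rules do not depend on $Y$.

\emph{The balances are tiny.} Let $\varsigma_j=\sum_{k\text{ in stage }j}(D_k-c(u_j'))$. By Lemma \ref{lem:mix} the function $\int_0^\infty\mathcal P_tg\,dt$ is bounded. So, up to a bounded term, $\varsigma_j$ is a sum of $\ell_j$ bounded martingale differences. Azuma's inequality gives
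\[
|\E\varsigma_j|\le C,\qquad\Pro(|\varsigma_j|>x)\le Ce^{-\kappa x^2/\ell_j}.
\]
As long as no truncation occurs, $a_j=\beta_j\varsigma_j$, and the next correction has size at most $12|\varsigma_j|/\ell_j$.

For large $C_2$ there is thus an exceptional event of probability at most $C/N$ outside which no obedient owner truncates and the cap $N^2$ is never reached. Outside this event, each obedient owner ends a tested season with a balance of size at most $Cm/N^2\le1/N$. The test statistic is the sum of the final balances, up to $\eta L\le1$. Hence there is no alarm if all obey. If one owner deviates and no alarm is raised, his final balance has size at most $4$.

We also obtain $\E(u_j'-u_j)^2\le C/\ell_j$, and therefore $\bar z_b\to c(y^p)$ for $b\le B-B_0$. Before an alarm, $Z_b-\bar z_b$ has $L^2$-norm at most $C/\sqrt N$, even if one owner deviates. Since $L\le\sqrt N$, replacing the actual prices by the nominal ones before an alarm changes any payoff by at most $C$.

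\emph{The obedient payoff.} Put $G_b=\sum_j\ell_jG(u_j,p_b)$. The derivative of $G(\cdot,p_b)-\beta_j\lambda_bc(\cdot)$ vanishes at $u_j$, so
\[
\ell_j\,\E G(u_j',p_b)=\ell_jG(u_j,p_b)+\lambda_b\,\E[a_j-a_{j-1}]+O(1).
\]
By Proposition \ref{prop:control}(ii) for the threshold $u_j'$, the left side is the expected profit in stage $j$, up to $O(1)$. In a tested season the expected final balance is $O(1)$, and false alarms cost $O(L/N)$. The expected profit in season $b$ is therefore $G_b+O(\log N)$. This proves (ii).

\emph{Deviations.} Let one owner deviate, and let $A_b$ be the event that the first alarm follows season $b$. Apply Proposition \ref{prop:control}(ii) in each stage. On the event that no alarm precedes season $b$, his expected profit in this season is at most the expectation of $G_b+\lambda_ba$, plus $C\log N$, where $a$ is his final balance.

Outside $A_b$, the term $\lambda_ba$ contributes at most $C$, since $\|a\|_2\le CL$ and the exceptional event has probability at most $C/N$. On $A_b$ we use $|a|\le CL+\int\bar X\,dt$, the integral being taken over the season. Concavity and Assumption \ref{ass:X} give $\mu(x)\le C-\kappa x$. By the differential equation for $\bar X$, it follows that $\int\bar X\,dt\le CL+\Theta$ with $\E\Theta^2\le CL$. Since $\E(\Theta-L)^+\le C$, the contribution of $A_b$ is at most $CL\,\Pro(A_b)+C$. By Proposition \ref{prop:control}(i), the same bound holds for his profit on $A_b$ in season $b+1$.

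After the alarm the other stands grow freely. By the ergodic theorem and comparison with the diffusion entering from $0$, the later season averages are at least $z_\infty-o(1)$ in conditional probability, uniformly in the past. In each season $b'\ge b+2$, the deviator therefore earns on $A_b$ at most
\[
L\big(\rho(\varphi(z_\infty))+o(1)\big)\Pro(A_b)+C .
\]
On the other hand, for any mean field equilibrium $y^g$ we have $y^g\in\mathcal K$ and $H(y^p)\ge H(y^g)=\rho(\varphi(c(y^g)))$. Thus, for all $b'\ge2$,
\[
G_{b'}/L\ge\rho\big(\varphi(\max\nolimits_{\mathcal K}c)\big)-o(1).
\]
This exceeds $\rho(\varphi(z_\infty))$ by a positive constant, because $\max_{\mathcal K}c<z_\infty$ and $\rho\circ\varphi$ is strictly decreasing. Altogether, the deviator earns at most
\[
\sum_bG_b+C\log N+L\sum_{b\le B-B_0}\Pro(A_b)\big(C_3-\kappa_3(B_0-1)\big),
\]
where $C_3$ and $\kappa_3$ do not depend on $B$. Choosing $B_0\ge1+C_3/\kappa_3$ proves (i).
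\end{proof}

For $T$ of order $N^\gamma$, the gain per period in Theorem \ref{thm:coop} is $O(N^{-\gamma}\log N)$. In the same game, by Theorem \ref{thm:main}, no Nash equilibrium keeps the volume near $c(y^p)$ for two consecutive seasons.

\section{Example}\label{sec:ex}

Consider logistic growth with a constant inflow,
\[
dX_t=\big(\mu_0+X_t(\mu_1-\mu_2X_t)\big)\,dt+\sigma_0X_t\,dW_t,
\]
with positive parameters. The stationary density is proportional to
\[
x^{2\mu_1/\sigma_0^2-2}\exp\Big(-\frac{2\mu_0}{\sigma_0^2x}-\frac{2\mu_2x}{\sigma_0^2}\Big).
\]
It has an exponential moment, and $s(x)\to\infty$ as $x\to\infty$. By \eqref{eq:s} below, $\xi'(x)\to1/\mu_0$ as $x\downarrow0$, so $0$ is an entrance boundary. The drift is concave, and both theorems apply. For $\mu_0=0$ the boundary is natural, and this case is not covered.

When there are several mean field equilibria, Theorem \ref{thm:main} says which one the finite market approaches. If $\Psi(z_0)>z_0$, it is the one with the smallest volume above $z_0$. If $\Psi(z_0)<z_0$, it is the one with the largest volume below $z_0$. An equilibrium that repels the iteration is obtained only if the market starts there.

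\appendix
\section{Solving the Auxiliary Control Problems}\label{app}

We prove Proposition \ref{prop:control} by a verification argument. Optimality of the threshold $y(p)$ is due to \cite{CNS}; here we also need a quantitative form. We have $d(1/s)=\mu\,dM$, and $1/s(0+)=0$ by recurrence. Therefore, as in \cite{CNS},
\begin{equation}\label{eq:s}
s(x)\int_0^x\mu\,dM=1 .
\end{equation}

Fix $y>y_0$ and $p>0$. Put $\lambda=\lambda(y,p)$ and $\rho=G(y,p)-\lambda c(y)$. Differentiating $G$ and $c$ shows that
\[
\rho\xi(y)+\lambda\zeta(y)=p(y-y_0)-K,\qquad\rho\xi'(y)+\lambda\zeta'(y)=p .
\]
Hence
\[
w(x)=\begin{cases}\rho\xi(x)+\lambda\zeta(x),&x\le y,\\ p(x-y_0)-K,&x>y,\end{cases}
\]
is $C^1$, with $w(y_0)=0$ and $|w(x)|\le C(1+x)$. Define
\[
\psi(x)=\rho+\lambda x-p\mu(x),\qquad g(x)=\rho\xi(x)+\lambda\zeta(x)-p(x-y_0)+K .
\]

\begin{lemma}\label{lem:sign}
Suppose that $\lambda=0$ or that $\mu$ is concave. Then $\psi\ge\psi(y)>0$ on $[y,\infty)$, $g>0$ on $[y_0,\infty)\setminus\{y\}$, and $g''(y)>0$.
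\end{lemma}

\begin{proof}
Put $I(x)=\int_0^x\psi\,dM$. By \eqref{eq:s}, $g'=sI$. Since $g(y_0)=K$ and $g(y)=g'(y)=0$, we have $I(y)=0$ and $I(x_1)<0$ for some $x_1\in(y_0,y)$. So $\psi$ is negative somewhere in $(0,x_1)$ and positive somewhere in $(x_1,y)$.

Under either hypothesis, $\psi$ is first nonincreasing and then nondecreasing. Thus $\{\psi<0\}$ is an interval that ends before $y$, and $\psi\ge\psi(y)>0$ on $[y,\infty)$. It follows that on $(0,y)$ the function $I$ is first nonnegative and then negative, and that it is positive on $(y,\infty)$. This gives the claim on $g$. Finally, $g''(y)=2\psi(y)/\sigma^2(y)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:control}]
The function $G(\cdot,p)$ tends to $-\infty$ at $y_0$ and is positive for large arguments. It tends to $0$ at infinity, because $\xi'\to\infty$. So it has a positive maximum.

At any critical point $y$ we have $\lambda=0$ and $G(x,p)=\rho-g(x)/\xi(x)$. By Lemma \ref{lem:sign}, $y$ is the unique maximizer, and $\xi''(y)>0$. The equation for a critical point reads
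\[
y-y_0-\xi(y)/\xi'(y)=K/p .
\]
Its left side has derivative $\xi\xi''/(\xi')^2>0$ at $y$. So $y(\cdot)$ is $C^1$ and decreasing.

Under either hypothesis of Lemma \ref{lem:sign}, It\^o's formula shows that
\[
w(X_{(t+\ell)-})-w(X_{t-})+\sum\big(pQ_k-Kn_k-\lambda D_k-\rho\big)
\]
equals a local martingale increment minus
\[
\int_t^{t+\ell}\psi(X_u)1_{\{X_u>y\}}\,du+\sum_{\text{cuts }\tau}g(X_{\tau-})1_{\{X_{\tau-}<y\}} .
\]
This last expression is nonnegative, and it vanishes for the threshold $y$. We localize and take conditional expectations. To pass to the limit, we use monotone convergence for the sales, the cuts and the last expression, and domination by $C(1+\sup\bar X)$ for the other terms. This proves (ii), and also the lower bound in (i).

For the upper bound in (i), take $y=y(p)$. By Lemma \ref{lem:sign} and compactness, $g(x)\ge\kappa|x-y|^2$ on $[y_0,y]$ and $\psi\ge\kappa$ on $[y,\infty)$, uniformly in $p\in[p_-,p_+]$. Let $\chi$ vanish on $(-\infty,0]$ and be smooth and positive on $(0,\infty)$, with $\chi(v)=v^2$ for small $v>0$ and $\chi$ constant on $[1,\infty)$. Repeat the calculation with $w(x)+\varepsilon\chi(x-y)$ in place of $w$. For small $\varepsilon$, the integrand above $y$ is still at least $\kappa/2$. In addition, each cut above $y$ now contributes $\varepsilon\chi(X_{\tau-}-y)$. The subtracted expression is therefore at least $\kappa\sum r_k$.
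\end{proof}

\end{document}
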